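\documentclass[twoside,11pt,leqno]{article}
\usepackage{amssymb,amsmath}
\newcommand{\oR}{{\mathbb R}}
\newcommand{\oN}{{\mathbb N}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\var}{{\rm Var}}
\newcommand{\mise}{{\rm mise}}
\newcommand{\dv}{{\rm div}}
\newtheorem{res}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newenvironment{proof}[1]{\noindent{\bf Proof of {#1}:}}{\hfill $\square$ \par\medskip}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\Large\bf Infill asymptotics and a square root law for tessellation
estimators of spatial intensity functions}\\[.3in]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{verse}
{\footnotesize
\noindent
{\bf Abstract}\\
\noindent
We determine the asymptotic mean integrated squared error of Voronoi and
Delaunay intensity estimators that are averaged over independent thinnings.
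The data may be a superposition of $n$ replicates or a single clustered or
regular pattern in $\oR^d$. Every local, mass preserving and scale free
estimator is shown to fluctuate like a kernel estimator, with a leading bias
that is a multiple of $\dv(\lambda^{-2/d}\nabla\lambda)$ whatever the
interaction. For the Voronoi estimator, the optimal retention probability and
the error in the interior are of the order $n^{-4/(d+4)}$, but over a whole
polytope the error is at least of the order $n^{-1/(d+1)}$. In the plane,
averaging each cell with its reflection in the nucleus realises Abramson's square
root law without a pilot estimator. A variant attains $n^{-8/(d+8)}$ in every
dimension, and the class contains estimators of every higher order.\\[0.1in]

\noindent
{\em Keywords \& Phrases:}
Delaunay tessellation field estimator; Infill asymptotics; Intensity function;
Point process; Resample-smoothing; Square root law; Voronoi estimator.
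}
\end{verse}

\section{Introduction}

Most non-parametric estimators of an intensity function spread out the unit mass
of each observed point. A kernel estimator does so over a ball whose radius must
be chosen. A tessellation estimator lets the pattern decide. If $\Phi$ is a point
process in a bounded open set $\emptyset\neq W\subset\oR^d$ and $V_y$ is the set
of locations that are at least as close to $y$ as to any other point of $\Phi$,
the Voronoi estimator \cite{Ord78} is
\begin{equation}\label{e:voronoi}
\sum_{y\in\Phi}\frac{1\{x\in V_y\}}{|V_y\cap W|},\qquad x\in W.
\end{equation}
The Delaunay tessellation field estimator of cosmology \cite{SchaWeyg00} uses a
tent function on the Delaunay simplices at $y$ instead. Both estimators are
non-negative and preserve mass, but they are too noisy to be consistent
\cite{BarrScho10,Lies12}. Moradi et al.\ \cite{Mora19} therefore proposed
`resample-smoothing': retain each point with probability $p$, compute
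(\ref{e:voronoi}), divide by $p$, and average over $m$ such thinnings.

For kernel estimators the effect of the tuning parameter is well understood. Van
Lieshout \cite{Lies19,Lies21} expanded their bias and variance when $n$ copies of
an interacting point process are superposed. The best mean squared error is of
the order $n^{-4/(d+4)}$ for a fixed bandwidth. It drops to $n^{-8/(d+8)}$ under
Abramson's law \cite{Abra82}, which makes the bandwidth at $y$ proportional to
$\lambda(y)^{-1/2}$. That law involves the unknown intensity $\lambda$, so that in
practice a pilot estimator is needed; see \cite{GineSang10} for the case of
independent points. For resample-smoothing, \cite{Mora19} contains unbiasedness
in the homogeneous case, bounds and simulations. We are not aware of an error
expansion or an optimal choice of $p$, even for Poisson processes. The difficulty
is that (\ref{e:voronoi}) is a non-linear and unbounded function of the pattern,
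whose mean depends on the product densities of all orders.

Our purpose is to supply this theory, and to show that tessellations offer the
gain of Abramson's law without a pilot. We treat all local, mass preserving and
scale free estimators at once. We also allow a single pattern in which the
interaction does not fade away, and find that the interaction changes the variance
by an explicit factor and leaves the leading bias unchanged.

Several ingredients have a history. That averaging over subsamples linearises a
statistic is familiar from bagging for independent data \cite{BCG10,FrieHall07}.
Our expansions are related to the factorial moment expansion \cite{Blas95} and to
the perturbation formula for Poisson processes \cite{Last14}, and our locality
condition is a form of stabilisation \cite{PenrYuki03}. Bias expansions in powers
of $n^{-2/d}$ are known for nearest neighbour entropy estimators
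\cite{DelaFour17}. Shifts were traded against changes of scale in \cite{JMH94},
and it is a classical remark that the nearest neighbour bandwidths of
\cite{BMP77} follow the square root law when $d=2$.

The paper is organised as follows. Section~\ref{S:infill} gives the equivalent
kernel, the bias, the optimal retention probability and the effect of the
boundary. In Section~\ref{S:higher} we remove the leading bias by reflecting the
cells, and then construct estimators of arbitrary order. The proofs are collected
in Section~\ref{S:proofs}.

\section{Infill asymptotics}
\label{S:infill}

Let $\lambda:W\to(0,\infty)$ be bounded and bounded away from zero, and let $Y_n$,
$n\in\oN$, be simple point processes on $W$ with intensity function $n\lambda$
and product densities $\rho_n^{(k)}$. The factorial cumulant densities are defined
by $\rho_n^{(k)}(x_1,\dots,x_k)=\sum_\pi\prod_{I\in\pi}\gamma_n^{(|I|)}(x_I)$,
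where $\pi$ runs through the partitions of $\{1,\dots,k\}$. We assume throughout
that, for some $C_0\geq1$,
\begin{equation}\label{e:mix}
\int_{W^{k-j}}|\gamma_n^{(k)}(x_1,\dots,x_k)|\,dx_{j+1}\cdots dx_k
\leq C_0^k\,k!\,n^j
\end{equation}
for all $n$, all $1\leq j\leq k$ and all $x_1,\dots,x_j\in W$. This is a uniform
version of strong Brillinger mixing \cite{Hein16}. It holds in the following two
regimes, with each of which we associate a dispersion function $\sigma^2$.

\begin{description}
\item[(I) Replicates.] $Y_n$ is the union of $n$ independent copies of a process
with intensity function $\lambda$ and product densities $\rho^{(k)}\leq C^kk!$,
for instance a locally stable Gibbs process. Indeed, then
$|\gamma_n^{(k)}|\leq n(2C)^kk!$. Set $\sigma^2\equiv1$.
\item[(II) A single pattern.] $X$ is a stationary process with intensity
$\lambda_0>\sup\lambda$ and pair correlation function $g$ that satisfies
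(\ref{e:mix}) for $n=1$ and $W=\oR^d$, and $Y_n$ is obtained by retaining each
$y\in n^{-1/d}X\cap W$ with probability $\lambda(y)/\lambda_0$. Thomas and
Mat\'ern cluster processes qualify, as do determinantal processes with a bounded
integrable kernel. Set $\sigma^2(x)=1+\lambda(x)\int(g-1)$, which is at least
$1-\lambda(x)/\lambda_0>0$.
\end{description}

Next we describe the estimators. Write $b(y,r)$ for the closed ball with centre
$y$ and radius $r$. Given $0<\theta\leq1/4$, a locally finite pattern $\omega$ is
said to {\em fill\/} $b(y,r)$ if every closed ball of radius $\theta r$ inside
$b(y,r)$ contains a point of $\omega$. Patterns with ties or other algebraic
degeneracies have probability zero and will be disregarded.

A {\em local rule\/} consists of a value of $\theta$ and a measurable family of
probability densities $T(\cdot\,|\,y,\omega)$ on $\oR^d$, defined whenever
$y\in\omega$ and $\omega$ fills some ball centred at $y$, with three properties.
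\begin{description}
\item[(T1)] $T(sx\,|\,sy,s\omega)=a^{-d}\,T(x\,|\,y,\omega)$ for every similarity
$s$ of $\oR^d$ with ratio $a$.
\item[(T2)] If $\omega$ fills $b(y,r)$, then $T(\cdot\,|\,y,\omega)$ vanishes
outside $b(y,r)$ and depends on $\omega\cap b(y,r)$ only.
\item[(T3)] There are $q\in(2,3]$, $k\in\oN$ and a locally integrable function
$\Psi\geq0$ on $(\oR^d)^k$, positively homogeneous of degree at most $-d(q-1)$,
such that
\[
\int T(x\,|\,0,\omega)^q\,dx\leq\sum\Psi(z_1,\dots,z_k)
\]
whenever $\omega\ni0$ fills $b(0,1)$. The sum is over the $k$-tuples of distinct
non-zero points of $\omega\cap b(0,1)$.
\end{description}
The {\em Voronoi rule\/} is the uniform density on $V_y$. The {\em Delaunay
rule\/} is $(d+1)\phi_y/|S_y|$, where $S_y$ is the union of the Delaunay simplices
with vertex $y$, and $\phi_y$ is affine on each simplex, one at $y$ and zero at
all other points of $\omega$.

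\begin{res}\label{L:rules}
The Voronoi and Delaunay rules are local rules in every dimension.
\end{res}

For a pattern $\omega\subset W$, put $T_W(\cdot\,|\,y,\omega)=T(\cdot\,|\,y,\omega)$
if $\omega$ fills some ball $b(y,r)\subset W$, and let $T_W(\cdot\,|\,y,\omega)$ be
uniform on $V_y\cap W$ otherwise. Let $Z_1,\dots,Z_m$ be conditionally independent
thinnings of $Y_n$ with retention probability $p$, and define
\begin{equation}\label{e:est}
\hat\lambda_{p,m}(x)=\frac1{mnp}\sum_{i=1}^m\sum_{y\in Z_i}T_W(x\,|\,y,Z_i),
\qquad
\hat\lambda_{p,\infty}(x)=\EE[\hat\lambda_{p,1}(x)\,|\,Y_n].
\end{equation}
For the Voronoi rule this is the estimator of \cite{Mora19}. We always suppose
that $p=p_n$ satisfies
\begin{equation}\label{e:range}
n^{\varepsilon-1}\leq p\leq n^{-\varepsilon}\quad\mbox{for some }\varepsilon>0,
\end{equation}
and we let $m=m_n\leq\infty$. Fix a compact set $U\subset W$ of positive volume
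and write $\mise=\EE\int_U(\hat\lambda_{p,m}-\lambda)^2$.

A bounded pair correlation function, which suffices for kernel estimators
\cite{Lies19}, does not suffice here. On the line it allows triples
$\{y-v,y,y+v\}$ with $v$ uniformly distributed near zero, and these make the error
of the Voronoi estimator infinite because $\EE[1/v]=\infty$.

All constants will be expressed in terms of a unit rate Poisson process $\eta$ on
$\oR^d$. Put $F(\omega)=\sum_{y\in\omega}T(0\,|\,y,\omega)$ and
\[
K(z)=\EE F(\eta\cup\{z\})-1,\qquad Q_T=\int K^2,\qquad v_T=\var F(\eta).
\]
By Lemma~\ref{L:Poisson} below, these quantities are finite and $\int K=1$. Our
first result shows that $K$ acts as a kernel.

\begin{thm}\label{T:kernel}
Let $T$ be a local rule and let $\lambda$ be $j\geq1$ times continuously
differentiable. Define
\[
\tilde\lambda(x)=\frac1{nh^d}\sum_{y\in Y_n}K\left(\frac{x-y}h\right),
\qquad h=h_n(x)=(np\lambda(x))^{-1/d}.
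\]
Then
$\hat\lambda_{p,\infty}=\lambda+e_n+(\tilde\lambda-\EE\tilde\lambda)+R_n$ on $U$,
where, as $n\to\infty$,
\begin{enumerate}
\item $\EE\int_UR_n^2=o(p)$;
\item $e_n$ is deterministic and, uniformly on $U$,
\[
e_n(x)=\sum_{i=1}^j(np)^{-i/d}A_i(x)+o\left((np)^{-j/d}\right).
\]
\end{enumerate}
The coefficient $A_i(x)$, given in (\ref{e:Ai}), depends only on $T$ and on the
derivatives of $\lambda$ at $x$ of orders $0,\dots,i$. It vanishes if $i$ is odd.
\end{thm}

Conservation of mass determines the leading coefficient up to one constant. Let
\[
\mu(\omega)=\int x\,T(x\,|\,0,\omega\cup\{0\})\,dx,\qquad
\Sigma(\omega)=\int xx^T\,T(x\,|\,0,\omega\cup\{0\})\,dx,
\]
and
\[
\alpha_T=-\frac1d\int z\cdot\EE[\mu(\eta\cup\{z\})-\mu(\eta)]\,dz,\qquad
\beta_T=\frac1{2d}\,\EE\,{\rm tr}\,\Sigma(\eta).
\]
Thus $\alpha_T$ measures how far the mass of a point is pushed away by a new
neighbour, and $\beta_T$ how widely it is spread.

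\begin{thm}\label{T:bias}
For every local rule,
\[
A_2=c_T\,\dv\left(\lambda^{-2/d}\nabla\lambda\right),\qquad
c_T=\alpha_T+\left(1-\frac2d\right)\beta_T.
\]
For the Voronoi rule, $\alpha_T>0$ and $c_T>0$ in every dimension.
\end{thm}

In the plane, $A_2=c_T\Delta\log\lambda$. The leading bias thus vanishes for
exponential trends and for power laws $|x-x_0|^{-a}$, in contrast to that of a
kernel estimator with a fixed bandwidth.

\begin{cor}\label{C:optimal}
In regime (I) or (II), let $\lambda$ be twice continuously differentiable. Then
\[
\mise=\frac{\int_UA_2^2}{(np)^{4/d}}+p\,Q_T\int_U\lambda^2\sigma^2
+\frac{v_T}m\int_U\lambda^2+o\left((np)^{-4/d}+p+\frac1m\right).
\]
If $A_2$ does not vanish almost everywhere on $U$, the leading terms are
minimised by
\[
p_n^*=n^{-4/(d+4)}
\left(\frac{4\int_UA_2^2}{d\,Q_T\int_U\lambda^2\sigma^2}\right)^{d/(d+4)}.
\]
\end{cor}

With this choice, the error is of the order $n^{-4/(d+4)}$ if and only if $mp$ is
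bounded away from zero. It is therefore enough to tessellate $O(n)$ points in
total. Clustering calls for a smaller $p$ and regularity for a larger one. There
is also a pointwise limit theorem.

\begin{prop}\label{P:clt}
In regime (I) or (II), let $\lambda$ be continuously differentiable. Suppose that
$mp\to\infty$ and that $m$ is bounded by a power of $n$. Then, for $x\in U$,
$p^{-1/2}(\hat\lambda_{p,m}(x)-\lambda(x)-e_n(x))$ converges in distribution to a
normal variable with mean zero and variance $Q_T\lambda(x)^2\sigma^2(x)$.
\end{prop}

Since (\ref{e:voronoi}) loses no mass, one might expect it to need no edge
correction. This is not so. Its bias does not tend to zero in a boundary layer,
and that layer dominates the error.

\begin{thm}\label{T:edge}
In the setting of Corollary~\ref{C:optimal}, let $W$ be an open convex polytope,
$\lambda$ uniformly continuous and $T$ the Voronoi rule. Then there are $c,c'>0$
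such that, for large $n$ and any $m$,
\[
\EE\int_W(\hat\lambda_{p,m}-\lambda)^2\geq c\left((np)^{-1/d}+p\right)
\geq c'\,n^{-1/(d+1)}.
\]
\end{thm}

\section{Higher order infill asymptotics}
\label{S:higher}

The two terms in $c_T$ have different origins. A cell near $y$ has a diameter
proportional to $\lambda(y)^{-1/d}$. For $d=2$ this is Abramson's law, and
accordingly the term with $\beta_T$ disappears. What remains is due to asymmetry:
cells reach further towards sparse regions than towards dense ones. Reflection
removes it.

For a local rule $T$, $0<s\leq1$ and $|w|\leq1$, define the {\em reflected rule}
\begin{equation}\label{e:reflect}
T^{s,w}(x\,|\,y,\omega)=
\frac{1+w}{2s^d}\,T\left(y+\frac{x-y}s\,\Big|\,y,\omega\right)+
\frac{1-w}{2s^d}\,T\left(y-\frac{x-y}s\,\Big|\,y,\omega\right).
\end{equation}

\begin{thm}\label{T:Abramson}
The reflected rule is a local rule with constant
$sw\,\alpha_T+s^2(1-2/d)\beta_T$. This constant is zero
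\begin{enumerate}
\item for $d=2$, any local rule $T$, $s=1$ and $w=0$;
\item for any $d$, the Voronoi rule and $w=-s(1-2/d)\beta_T/\alpha_T$, with $s$
small enough for $|w|\leq1$. For $d=1$ one may take $s=1$ and $w=1/4$.
\end{enumerate}
\end{thm}

In the plane, then, it suffices to replace $1\{x\in V_y\}$ by
\[
\frac12\left(1\{x\in V_y\}+1\{2y-x\in V_y\}\right)
\]
for the points away from the boundary.

\begin{cor}\label{C:Abramson}
In regime (I) or (II), let $T$ be a local rule with $c_T=0$ and let $\lambda$ be
four times continuously differentiable. Then
\[
\mise=\frac{\int_UA_4^2}{(np)^{8/d}}+p\,Q_T\int_U\lambda^2\sigma^2
+\frac{v_T}m\int_U\lambda^2+o\left((np)^{-8/d}+p+\frac1m\right).
\]
If $A_4$ does not vanish almost everywhere on $U$, the leading terms are
minimised by
\[
p_n^*=n^{-8/(d+8)}
\left(\frac{8\int_UA_4^2}{d\,Q_T\int_U\lambda^2\sigma^2}\right)^{d/(d+8)}.
\]
\end{cor}

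For $m\geq1/p$ the resulting error is of the order $n^{-8/(d+8)}$. In
\cite{Lies19} this order is obtained with weights computed from the true
intensity. Here the estimator involves nothing but the pattern, $p$ and $m$.

The fourth order is not the limit.

\begin{thm}\label{T:all}
For all $d\geq1$ and $j\geq2$ there is a local rule for which
$A_1=\dots=A_{j-1}=0$ whatever $\lambda$. If $\lambda$ is $j$ times continuously
differentiable, $p=n^{-2j/(2j+d)}$ and $m\geq1/p$, this rule has
$\mise=O(n^{-2j/(2j+d)})$ for every sequence $Y_n$ that satisfies (\ref{e:mix}).
\end{thm}

This is the minimax order for Poisson processes; see for example \cite{Kuto98}.

Some questions remain. We have not determined the sign of $c_T$ for the Delaunay
rule. Condition (\ref{e:mix}) excludes log-Gaussian Cox processes. Finally, the
constants in $p_n^*$, though not the exponents, depend on the unknown $\lambda$
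and $\sigma^2$.

\section{Proofs and technicalities}
\label{S:proofs}

Write $N=np$ and $Z=Z_1$. Positive constants $c$ and $C$ may change from line to
line and do not depend on $n$ or on $x\in U$. A quantity is {\em negligible\/} if
it is $O(n^{-a})$ for every $a$. The multivariate Mecke formula is used freely.

\subsection{Auxiliary lemmas for local rules}

\begin{proof}{Lemma~\ref{L:rules}}
Take $\theta=1/4$. Property (T1) is clear. Let $\omega\ni0$ fill $b(0,1)$. For
$x\in V_0$ the open ball with centre $x$ and radius $|x|$ is empty, so by convexity
$V_0\subset b(0,1/4)$. Hence all Delaunay neighbours of $0$, of which there are at
least $d+1$, lie in $b(0,1/2)$. The same applies to $\omega\cap b(0,1)$, and (T2)
follows.

Let $r_1<r_2<\cdots$ be the distances from $0$ to the other points. In any pattern,
\begin{equation}\label{e:half}
V_0\mbox{ contains half of the ball }b(0,r_2/2).
\end{equation}
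So for the Voronoi rule $\int T^q=|V_0|^{1-q}\leq C(r_1r_2)^{-d(q-1)/2}$, which
gives (T3) for any $q\in(2,3)$. The same bound holds for the Delaunay rule if
$d=1$.

For $d\geq2$, let $P$ be the convex hull of the points $z/|z|^2$,
$z\in\omega\setminus\{0\}$. It is the polar body of $2V_0$. Therefore it contains
$b(0,1)$ as well as a point of norm $1/r_1$, and $|P|\geq c/r_1$. The facets of $P$
correspond to the vertices of $V_0$, that is, to the Delaunay simplices at $0$. The
volume of the simplex with vertices $0,z_1,\dots,z_d$ is $\prod|z_i|^2$ times that
of the cone over the corresponding facet. Hence
\[
|S_0|\geq(r_1\cdots r_d)^2|P|\geq c\,(r_1\cdots r_d)^{2-1/d}.
\]
As $\int T^q\leq C|S_0|^{1-q}$, we may take
$\Psi=C\prod_{i\leq d}|z_i|^{-(2-1/d)(q-1)}$. Since $2-1/d<d$, this function is
locally integrable for $q$ close to two.
\end{proof}

For a function $G$ of patterns put $\delta_zG(\omega)=G(\omega\cup\{z\})-G(\omega)$,
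$K_0^G=\EE G(\eta)$ and
$K_k^G(z_1,\dots,z_k)=\EE\,\delta_{z_1}\cdots\delta_{z_k}G(\eta)$. Write $\|G\|_s$
for the $L^s$ norm of $G(\eta)$. The Fock space isometry
\cite[Theorem~1.1]{LastPenr11} states that
$\EE[G(\eta)G'(\eta)]=\sum_{k\geq0}\langle K_k^G,K_k^{G'}\rangle/k!$ for square
integrable $G$ and $G'$. In particular,
\begin{equation}\label{e:Fock}
\|K_k^G\|_2\leq\sqrt{k!}\,\|G\|_2 .
\end{equation}
Let $u>-1$ be bounded with bounded support. The Poisson process with intensity
function $1+u$ has density ${\cal L}_u=e^{-\int u}\prod_{z\in\eta}(1+u(z))$, and
$K_k^{{\cal L}_u}=u^{\otimes k}$. Expectations under this process are therefore
\begin{equation}\label{e:perturb}
\EE_uG=\sum_{k\geq0}\frac1{k!}\int K_k^G\,u^{\otimes k}.
\end{equation}

Define the {\em range\/} of $y\in\omega$ as the smallest $i\in\oN$ for which
$\omega$ fills $b(y,i)$. For $r\in\oN$, let $F_r$ be the part of the sum $F$ that
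comes from points of range at most $r$. Let $\chi_r$ indicate that the range of $0$
in $\omega\cup\{0\}$ is at most $r$, and put $\mu_r=\mu\chi_r$ and
$\Sigma_r=\Sigma\chi_r$. By (T2), all these depend on $\omega\cap b(0,2r)$ only.

\begin{res}\label{L:Poisson}
Let $G$ be $F$ or an entry of $\mu$ or $\Sigma$. For some $s>2$, $\|G\|_s$ is
finite and $\|G-G_r\|_s\leq Ce^{-cr}$. Each $|K_k^G|$ has finite moments of all
orders. Moreover $\EE F(\eta)=1$, so that $K=K_1^F$, and $\int K=1$.
\end{res}

\begin{proof}{Lemma~\ref{L:Poisson}}
Let $H_i(x)$ be the sum of $T(x\,|\,y,\eta)$ over the points of range $i$. For
$x\in[0,1]^d$ only points in $b(0,i+d)$ contribute. By stationarity and H\"older's
inequality,
\[
\EE H_i(0)^q\leq\EE\Big[\eta(b(0,i+d))^2\sum_y\int T(x\,|\,y,\eta)^q\,dx\Big],
\]
the sum being over the points of range $i$ in that ball. By (T1), (T3) and the
Mecke formula, the right-hand side is bounded by a polynomial in $i$. For
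$i\geq2$, $H_i(0)\neq0$ requires an empty ball of radius $\theta(i-1)$ inside
$b(0,2i)$, which has probability at most $Ce^{-ci}$. So $\|H_i(0)\|_s\leq Ce^{-ci}$
for $s<q$, and summation over $i$ proves the first claim for $F$. For $\mu$ and
$\Sigma$, use that their entries are bounded by $i^2$ when the origin has range $i$.

Since $K_k^{G_r}$ vanishes outside $b(0,2r)^k$, (\ref{e:Fock}) shows that the $L^2$
norm of $K_k^G$ outside this set is $O(e^{-cr})$. Hence all moments are finite.

Finally let $u=t$ on $b(0,2r)$ and $u=0$ elsewhere. The Mecke formula, translation
invariance and $\int T=1$ give $\EE_uF_r=(1+t)\EE_u\chi_r$. Compare the first two
coefficients in (\ref{e:perturb}) to obtain $\EE F_r=\EE\chi_r$ and
$\int K_1^{F_r}=\EE\chi_r+\int K_1^{\chi_r}$. The last integral is
$O(r^{d/2}\|1-\chi_r\|_2)$ by (\ref{e:Fock}). Now let $r\to\infty$.
\end{proof}

\subsection{Auxiliary lemmas for thinned patterns}

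For the partitions of a set of $k$ elements,
$\sum_\pi\prod_{I\in\pi}|I|!\leq2^kk!$. Thus (\ref{e:mix}) implies
\begin{equation}\label{e:second}
\rho_n^{(k)}\leq(2C_0n)^kk!,\qquad\var\sum_{y\in Y_n}f(y)\leq Cn\int f^2 .
\end{equation}
For a Borel set $B\subset W$ and $|t|<1/C_0$, the series in
$\log\EE(1+t)^{Y_n(B)}=\sum_{k\geq1}(t^k/k!)\int_{B^k}\gamma_n^{(k)}$ converges
absolutely. Taking $t=\mp p$ we find, for large $n$,
\begin{equation}\label{e:void}
\PP(Z(B)=0)\leq e^{-cN|B|},\qquad\EE\,2^{Z(B)}\leq e^{CN|B|}.
\end{equation}

Let $Y^{(j)}$ be the counting measure on the $j$-tuples of distinct points of
$Y_n$. For a symmetric function $f$ on $B^k$ define
\[
J_k(f)=\sum_{j=0}^k\binom kj(-1)^{k-j}\int_{B^k}f\,dY^{(j)}\,d(n\lambda)^{k-j},
\]
and write $|f|_s$ for its $L^s$ norm under the uniform distribution on $B^k$.

\begin{res}\label{L:Ito}
Let $M=n|B|\geq1$. The quantity $(8C_0)^k\,k!\,M^{k(1+1/s)/2}\,|f|_s$ bounds
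$(\EE J_k(f)^2)^{1/2}$ if $s\geq2$, and bounds $|\EE J_k(f)|$ if $s>1$.
\end{res}

\begin{proof}{Lemma~\ref{L:Ito}}
Call the arguments of the two factors in $J_k(f)^2$ left and right. For a set $I$
of arguments define a signed measure $\Gamma_I$ as follows. Match some of the left
members of $I$ with distinct right members, identify matched variables, give the
resulting variables their factorial cumulant density, and sum over all such
matchings. Two tuples of distinct points can only overlap according to a matching.
Expressing product densities in cumulants, we see that
$\EE[Y^{(j)}\otimes Y^{(j')}]$ is the sum of
$\Gamma_\pi=\bigotimes_{I\in\pi}\Gamma_I$ over all partitions $\pi$ of the $j+j'$
arguments. A singleton has $\Gamma_I=n\lambda$, so the alternating sums in $J_k$
remove exactly those partitions that contain a singleton. Hence
\[
\EE J_k(f)^2=\sum_\pi\int f\otimes f\,d\Gamma_\pi ,
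\]
summed over the partitions of the $2k$ arguments without singletons. These have
$|\pi|\leq k$ blocks.

A block $I$ with $j$ left and $j'$ right members has $\binom ji\binom{j'}ii!$
matchings of size $i$, and $i!\,(|I|-i)!\leq|I|!$. Put $a_I=(2C_0)^{|I|}|I|!$ and
$a_\pi=\prod_Ia_I$. By (\ref{e:mix}), $|\Gamma_I|$ has mass at most $a_IM$ on
$B^I$. If $j\geq1$, its marginal on the left members has density at most $a_IM^j$
with respect to the uniform distribution. Consequently $|\Gamma_\pi|$ has mass at
most $a_\pi M^{|\pi|}$, and its left marginal has density at most $a_\pi M^{k+l}$,
where $l$ counts the blocks without left members. The same holds on the right with
a number $l'$, and $l+l'\leq|\pi|$. H\"older's inequality with exponents $s$, $s$
and $s/(s-2)$ yields
\[
\int|f\otimes f|\,d|\Gamma_\pi|\leq
a_\pi M^{(2k+|\pi|)/s+|\pi|(1-2/s)}|f|_s^2\leq a_\pi M^{k(1+1/s)}|f|_s^2 .
\]
Finally $\sum_\pi a_\pi\leq(4C_0)^{2k}(2k)!\leq(8C_0)^{2k}k!^2$.

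For $\EE J_k(f)$ there are only left arguments. Then $|\Gamma_\pi|$ has density at
most $a_\pi M^k$ and mass at most $a_\pi M^{k/2}$, and H\"older's inequality gives
the stated bound.
\end{proof}

The next lemma is the key step. It shows that averaging over thinnings makes any
local statistic almost linear in the pattern.

\begin{res}\label{L:linear}
Let $1\leq N|B|\leq L$, with $L$ bounded by a power of $\log n$, and let $\Pi$ be a
Poisson process on $B$ with intensity function $N\lambda$. Let $G\geq0$ be a
function of patterns in $B$ that vanishes on those with more than $L$ points, and
put $\tau_1(y)=\EE\,\delta_yG(\Pi)$. For large $n$, the quantity
$CL^4p^{1-1/s}(\EE G(\Pi)^s)^{1/s}$ bounds
\begin{enumerate}
\item the $L^2$ norm of $\EE[G(Z\cap B)\,|\,Y_n]-\EE G(\Pi)-pJ_1(\tau_1)$ if $s\geq2$;
\item $|\EE G(Z\cap B)-\EE G(\Pi)|$ if $s>1$.
\end{enumerate}
\end{res}

\begin{proof}{Lemma~\ref{L:linear}}
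Assume that $\EE G(\Pi)^s$ is finite. Put
$\hat G_k(y_1,\dots,y_k)=\delta_{y_1}\cdots\delta_{y_k}G(\emptyset)$ and
$\tau_k(y_1,\dots,y_k)=\EE\,\delta_{y_1}\cdots\delta_{y_k}G(\Pi)$. By M\"obius
inversion, $G(\omega)$ is the sum of $\hat G$ over all subsets of $\omega$. Hence
\[
\EE[G(Z\cap B)\,|\,Y_n]=\sum_{j\geq0}\frac{p^j}{j!}\int\hat G_j\,dY^{(j)},\qquad
\tau_k=\sum_{i\geq0}\frac1{i!}\int\hat G_{k+i}\,d(N\lambda)^i .
\]
Substitute the second series in $J_k(\tau_k)$ and use that
$\sum_{i+l=a}(-1)^l/(i!\,l!)=0$ for $a\geq1$. The result is the exact expansion
\begin{equation}\label{e:chaos}
\EE[G(Z\cap B)\,|\,Y_n]=\sum_{k\geq0}\frac{p^k}{k!}J_k(\tau_k).
\end{equation}
The rearrangement is valid almost surely. Indeed, only $j\leq Y_n(B)$ occur, and
for fixed $j$ the remaining double series converges absolutely in $L^1$, because
$|\hat G_k|_1\leq2^kC_G$ for a constant $C_G$ that does not depend on $k$.

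By the Mecke formula,
\[
\int\EE\,G(\Pi\cup\{y_1,\dots,y_i\})^s\,d(N\lambda)^i\leq L^i\,\EE G(\Pi)^s .
\]
Since $N|B|\geq1$ and $\tau_k$ is a signed sum of $2^k$ expectations of $G$ with
points added, $|\tau_k|_s\leq(CL)^k(\EE G(\Pi)^s)^{1/s}$. Also $M\leq L/p$. By
Lemma~\ref{L:Ito}, the $k$th term of (\ref{e:chaos}) has $L^2$ norm at most
\[
\left(CL^2p^{(1-1/s)/2}\right)^k(\EE G(\Pi)^s)^{1/s}
\]
if $s\geq2$. The ratio tends to zero by (\ref{e:range}), and summation over
$k\geq2$ proves 1.

For bounded $G$ the series (\ref{e:chaos}) thus converges in $L^2$, and expectations
may be taken term by term. As $\EE J_1=0$, the second bound in Lemma~\ref{L:Ito}
proves 2.\ in this case. The general case follows by monotone convergence.
\end{proof}

From now on, let
\[
r=\lceil\log^2n\rceil,\qquad L=r^{d+1},\qquad
G_n(\omega)=F_r(\omega)\,1\{\omega(b(0,2r))\leq L\}.
\]
By Lemma~\ref{L:Poisson} and H\"older's inequality, $\|F-G_n\|_s$ is negligible
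for some $s>2$.

\begin{res}\label{L:local}
Let $h=h_n(x)$. The difference $\hat\lambda_{p,1}(x)-\lambda(x)G_n((Z-x)/h)$
vanishes outside an event whose probability is negligible, uniformly in $x\in U$.
The integral of its second moment over $U$ is negligible.
\end{res}

\begin{proof}{Lemma~\ref{L:local}}
By (\ref{e:void}) and a union bound, the event
\begin{equation}\label{e:good}
\{\mbox{every ball of radius }\theta rh\mbox{ in }W\mbox{ meets }Z\}
\end{equation}
fails with negligible probability, and so does $\{Z(b(x,2rh))\leq L\}$. On
(\ref{e:good}), $Z$ fills each ball $b(y,rh)\subset W$. The other points $y\in Z$
lie within $rh$ of the boundary. For large $n$ their densities vanish at $x$,
either by (T2) or because $x$ has a nearer point. Since $Nh^d=1/\lambda(x)$, the
first claim follows from (T1).

For large $n$ the difference lies between $0$ and $\hat\lambda_{p,1}(x)$. By
H\"older's inequality, it remains to bound $\EE\int_U\hat\lambda_{p,1}^{q'}$ by a
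power of $n$, where $q'=\min(q,5/2)$. Now
\[
\int_U\hat\lambda_{p,1}^{q'}\leq Z(W)^2\sum_{y\in Z}\int_UT_W(x\,|\,y,Z)^{q'}dx .
\]
If $Z$ fills a ball in $W$ centred at $y$, then (T1) and (T3) bound the last
integral by $1+C\sum\Psi(z_1-y,\dots,z_k-y)$, as the radius enters with a
non-negative power. Otherwise, suppose that $V_y$ contains some $x\in U$. Shrink the
half-ball in (\ref{e:half}), with its radius capped at $1/2$, towards $x$ by a fixed
factor. This shows that $|V_y\cap W|\geq c\min(r_2,1)^d$, so that the integral is at
most $C+C(r_1r_2)^{-d(q'-1)/2}$. In either case we have a sum of integrable
functions over tuples of points of bounded length, and (\ref{e:second}) completes
the proof.
\end{proof}

\subsection{Proofs of propositions and theorems: second order case}

\begin{proof}{Theorem~\ref{T:kernel}}
All estimates are uniform in $x\in U$. Let $B=b(x,2rh)$ and let $\Pi$ be as in
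Lemma~\ref{L:linear}. Then $(\Pi-x)/h$ is a Poisson process on $b(0,2r)$ with
intensity function $1+u$, where
\begin{equation}\label{e:u}
u(z)=\left(\frac{\lambda(x+hz)}{\lambda(x)}-1\right)1\{|z|\leq2r\}.
\end{equation}
Both $\sup|u|$ and $\|u\|_2$ are $O(hr^{1+d/2})$ and tend to zero. Hence
$\EE{\cal L}_u^t=\exp\int((1+u)^t-1-tu)\to1$ for all $t\geq1$, and
${\cal L}_u\to1$ in every $L^t$. It follows that $\EE_uG_n^s$ is bounded for some
$s>2$. Define
\[
e_n(x)=\lambda(x)(\EE_uG_n-1).
\]

To prove 1., apply Lemma~\ref{L:linear} to $G_n((\cdot-x)/h)$. The error is
$O(L^4p^{1-1/s})=o(p^{1/2})$, and $\tau_1(y)=K_u((y-x)/h)$ with
$K_u(z)=\EE_u\delta_zG_n$. By the Mecke formula, $\delta_zG_n$ is square integrable
for almost all $z$. So (\ref{e:Fock}) and (\ref{e:perturb}) give
\[
\|K_u-K\|_2\leq\|G_n-F\|_2+
\sum_{k\geq1}\frac{\sqrt{(k+1)!}}{k!}\,\|G_n\|_2\,\|u\|_2^k\to0 .
\]
By (\ref{e:second}), replacing $K_u$ by $K$ changes $pJ_1(\tau_1)$ by a variable
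with second moment $o(p^2nh^d)=o(p)$. Since $\lambda(x)p=1/(nh^d)$ and $K$ is
symmetric, the resulting linear term, multiplied by $\lambda(x)$, is
$\tilde\lambda(x)-\EE\tilde\lambda(x)$. Lemma~\ref{L:local} and Jensen's inequality
complete the proof of 1.

To prove 2., expand $\EE_uG_n$ by (\ref{e:perturb}). The terms with $k>j$ add up to
$O(\|u\|_2^{j+1})=o(h^j)$. In the others, $K_k^{G_n}$ may be replaced by $K_k^F$ at
negligible cost. By Taylor's theorem,
\[
u(z)=\sum_{i=1}^jh^iP_i(z)+o(h^j)|z|^j,\qquad
P_i(z)=\frac{D^i\lambda(x)(z,\dots,z)}{i!\,\lambda(x)},
\]
uniformly for $|z|\leq2r$. As $K_k^F$ has finite absolute moments and negligible
tails outside $b(0,2r)^k$, the expansion holds with
\begin{equation}\label{e:Ai}
A_i(x)=\lambda(x)^{1-i/d}\sum_{k=1}^i\frac1{k!}
\sum_{\substack{i_1+\dots+i_k=i\\ i_1,\dots,i_k\geq1}}
\int K_k^F(z_1,\dots,z_k)\prod_{l=1}^kP_{i_l}(z_l)\,dz .
\end{equation}
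By (T1), $K_k^F$ is invariant under $z\mapsto-z$, so $A_i=0$ for odd $i$.
\end{proof}

\begin{proof}{Theorem~\ref{T:bias}}
Since $A_i(x)$ depends only on derivatives at $x$, we may assume that $\lambda$ is
smooth, $Y_n$ is a Poisson process and $p=n^{-1/2}$. Then $Z$ is a Poisson process
too. Let $f$ be smooth with compact support in $W$. By Lemma~\ref{L:local} and
$\int T_W=1$, up to a negligible error,
\begin{equation}\label{e:weak}
\int fe_n=\frac1N\,\EE\sum_{y\in Z}\int(f(x)-f(y))\,T_W(x\,|\,y,Z)\,dx .
\end{equation}
Apply the Mecke formula. The inner integral is bounded, so we may work on the event
(\ref{e:good}), with $h$ replaced by its infimum over $W$. Only points $y$ close to
the support of $f$ then contribute. Take $h=h_n(y)$ and define $u$ by (\ref{e:u})
with $y$ in place of $x$. A Taylor expansion of $f$ turns (\ref{e:weak}) into
\[
\int\lambda(y)\left\{h\,\nabla f(y)\cdot\EE_u\mu_r
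+\frac{h^2}2\,{\rm tr}\left(D^2f(y)\,\EE_u\Sigma_r\right)\right\}dy+O(N^{-3/d}r^3).
\]
By rotation and reflection invariance, $\EE\mu=0$, $\EE\Sigma=2\beta_TI$ and
$\int K_1^\mu(z)z^Tdz=-\alpha_TI$. Lemma~\ref{L:Poisson} and (\ref{e:perturb}) give
\[
\EE_u\mu_r=-\alpha_Th\,\frac{\nabla\lambda(y)}{\lambda(y)}+o(h),\qquad
\EE_u\Sigma_r=2\beta_TI+o(1).
\]
Multiply by $N^{2/d}$, take the limit and integrate by parts:
\[
\int fA_2=\int\left(-\alpha_T\lambda^{-2/d}\nabla\lambda\cdot\nabla f
+\beta_T\lambda^{1-2/d}\Delta f\right)
=c_T\int f\,\dv(\lambda^{-2/d}\nabla\lambda).
\]
Both $A_2$ and the divergence are continuous, so the formula follows.

For the Voronoi rule, $\mu$ is the centroid of $V_0$. Adding $z$ removes the part of
$V_0$ on which $x\cdot z>|z|^2/2$. Therefore $z\cdot\delta_z\mu\leq0$, with strict
inequality if $z/2$ lies in the interior of $V_0$. Thus $\alpha_T>0$, and $c_T>0$
for $d\geq2$. For $d=1$, $V_0=[-\xi/2,\xi'/2]$ with independent standard exponential
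variables $\xi$ and $\xi'$. Hence
\begin{equation}\label{e:line}
\alpha_T=2\int_0^\infty z\,\frac{e^{-z}}4\,dz=\frac12,\qquad
\beta_T=\frac{\EE[\xi^2-\xi\xi'+\xi'^2]}{24}=\frac18,
\end{equation}
and $c_T=3/8$.
\end{proof}

\begin{proof}{Corollary~\ref{C:optimal}}
With $f=K((x-\cdot)/h)$,
\[
n^2h^{2d}\,\var\tilde\lambda(x)=n\int_Wf^2\lambda+\int_{W^2}(f\otimes f)\,\gamma_n^{(2)} .
\]
The first term is $nh^d(\lambda(x)Q_T+o(1))$. In regime (I) the second is
$O(nh^{2d})$. In regime (II), with $\lambda=0$ outside $W$, it equals
\[
nh^d\int(g(w)-1)\int K(z)\,K\Big(z+\frac w{n^{1/d}h}\Big)
\lambda(x+hz)\,\lambda\Big(x+hz+\frac w{n^{1/d}}\Big)\,dz\,dw .
\]
Since $nh^d\to\infty$ and translation is continuous in $L^2$, the inner integral
converges boundedly to $\lambda(x)^2Q_T$. So in both regimes
\begin{equation}\label{e:var}
\var\tilde\lambda(x)=p\left(Q_T\lambda(x)^2\sigma^2(x)+o(1)\right).
\end{equation}

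Using $m$ thinnings adds
$m^{-1}\EE\int_U(\hat\lambda_{p,1}^2-\hat\lambda_{p,\infty}^2)$ to the error of
$\hat\lambda_{p,\infty}$. By Theorem~\ref{T:kernel},
$\EE\int_U\hat\lambda_{p,\infty}^2\to\int_U\lambda^2$. By Lemma~\ref{L:local}, part
2.\ of Lemma~\ref{L:linear} applied to $G_n^2$, and the convergence of
${\cal L}_u$, we have $\EE\int_U\hat\lambda_{p,1}^2\to\EE F(\eta)^2\int_U\lambda^2$.
Theorem~\ref{T:kernel} and the Cauchy--Schwarz inequality now give
\begin{equation}\label{e:mise}
\mise=(1+o(1))\left\{\int_Ue_n^2+p\,Q_T\int_U\lambda^2\sigma^2
+\frac{v_T}m\int_U\lambda^2\right\}.
\end{equation}
Insert the expansion of $e_n$ for $j=2$. The leading terms are convex in $p$, and
their derivative vanishes at $p_n^*$.
\end{proof}

\begin{proof}{Proposition~\ref{P:clt}}
By Lemma~\ref{L:local} and a union bound, all $m$ estimates may be replaced by their
versions based on $G_n$. Their average differs from its conditional mean by
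$O_P(m^{-1/2})=o_P(p^{1/2})$. The pointwise estimates in the proof of
Theorem~\ref{T:kernel} then reduce the claim to one about
$\tilde\lambda(x)-\EE\tilde\lambda(x)$. By (\ref{e:second}), $K$ may be approximated
in $L^2$ by a bounded function with compact support. For such a function,
(\ref{e:mix}) shows that each cumulant of $nh^d\tilde\lambda(x)$ is $O(nh^d)$. After
standardisation, those of order three and higher tend to zero, and the variance is
given by (\ref{e:var}).
\end{proof}

\begin{proof}{Theorem~\ref{T:edge}}
The term $p$ comes from Corollary~\ref{C:optimal}, and the second inequality from
minimising over $p$. It remains to show that the integrated squared bias is at least
$cN^{-1/d}$. Let $H$ be an open half-space with $0\in\partial H$ and inward unit
normal $\nu$. For $t>0$, let $V'$ be the Voronoi cell of $\eta\cap H$ that contains
$t\nu$, and put $\varphi(t)=\EE[1/|V'\cap H|]$.

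\smallskip
{\em The boundary layer.} Take $x_0$ in the relative interior of a facet of $W$ with
inward normal $\nu$. Put $h=(N\lambda(x_0))^{-1/d}$ and $x=x_0+th\nu$, and magnify by
$1/h$ about $x_0$. By part 2.\ of Lemma~\ref{L:linear}, applied to indicator
functions, the magnified $Z$ converges to $\eta\cap H$ in total variation on bounded
sets. Hence $\hat\lambda_{p,1}(x)/\lambda(x_0)$ converges in distribution to
$1/|V'\cap H|$.

Cap the radius of the half-ball in (\ref{e:half}) at $t/2$ and shrink it by a factor
two towards $x$. By convexity the image lies in the clipped cell of $x$, whose
magnified volume is therefore at least
\begin{equation}\label{e:clip}
c\min(r_2,t)^d ,
\end{equation}
where $r_2$ refers to the nucleus of that cell. So, for large $v$, the reciprocal
volume exceeds $v$ only if the nucleus is farther than $\log^2v$ from $x$, or some
point within that distance has two others within $Cv^{-1/d}$. By (\ref{e:second}),
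(\ref{e:void}) and the convexity of $W$, this has probability
$O(v^{-2}\log^{2d}v)$, uniformly in $n$. We conclude by uniform integrability that
the bias at $x$ tends to $\lambda(x_0)(\varphi(t)-1)$. In view of Fatou's lemma, it
suffices to show that $\varphi\neq1$ on some interval.

\smallskip
{\em The profile.} If $d=1$, Fatou's lemma gives
$\liminf_{t\downarrow0}\varphi(t)\geq\EE[1/(\xi+\xi'/2)]=2\log2>1$.

Let $d\geq2$ and $x=t\nu$ with $t$ large, and write $\kappa_d=|b(0,1)|$. Let $y$ be
the nucleus of $V'$, and let $V$ be the cell of the full process $\eta$ that
contains $x$. By Lemma~\ref{L:Poisson}, $\EE[1/|V|]=1$. Outside the event
$E=\{V'\not\subset b(x,t)\}$, the two cells have the same nucleus and $V\subset V'$.
Therefore
\begin{equation}\label{e:profile}
1-\varphi(t)\geq\frac{\EE[\,|V'\setminus V|;E^c\,]}{(\kappa_dt^d)^2}
-\EE\left[\frac1{|V'\cap H|};E\right].
\end{equation}

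On $E$ there is a point $w\in V'$ with $|w-x|=t$. Put $a=\min(|x-y|,t)$. The
interiors of $b(x,a)$ and $b(w,t-a)$ are disjoint and contain no point of
$\eta\cap H$. Their joint volume within $H$ is at least
\[
\kappa_d\left(a^d+\frac{(t-a)^d}2\right)\geq\zeta\kappa_dt^d,\qquad
\zeta=\left(1+2^{1/(d-1)}\right)^{1-d}>2^{-d},
\]
by H\"older's inequality. Let $E'\supset E$ be the event that such a pair of empty
balls exists for some $a$ and $w$. Discretising $a$ and $w$ gives
$\PP(E')\leq\exp(-(\zeta-o(1))\kappa_dt^d)$. By (\ref{e:clip}),
\[
\frac1{|V'\cap H|}\leq C+C\sum(|z_1-y|\,|z_2-y|)^{-d/2},
\]
summed over pairs of further points within distance one of $y$. Both $E'$ and the
absence of points nearer to $x$ than $y$ are preserved when points are deleted. By
the Mecke formula, the last term of (\ref{e:profile}) is thus at most
\[
Ct^d\,\PP(E')+C\int_{|y-x|>2t}e^{-\kappa_d|y-x|^d/2}\,dy
\leq\exp\left(-(\zeta-o(1))\kappa_dt^d\right).
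\]

For the first term, put $x'=(t/2-2)\nu$. Consider the event that
$\eta\cap H\cap b(x',t/2+5)$ consists of a single point, which lies in $b(x,1/2)$,
and that $\eta$ has a point in $b(0,1/2)\setminus H$. Its probability is at least
$c\exp(-\kappa_d(t/2+5)^d)$. On this event, each location in $b(x',1/2)$ is at a
distance between $t/2+1$ and $t/2+3$ from $y$, at least $t/2+4$ from the other points
of $\eta\cap H$, and at most $t/2-1$ from a point outside $H$. So
$b(x',1/2)\subset V'\setminus V$. As $2^{-d}<\zeta$, the right-hand side of
(\ref{e:profile}) is positive for all large $t$.
\end{proof}

\subsection{Proofs of theorems: higher order case}

\begin{proof}{Theorem~\ref{T:Abramson}}
The maps $x\mapsto y\pm s(x-y)$ are compatible with similarities and send every ball
centred at $y$ into itself, so (T1) and (T2) are preserved. By convexity, $\int T^q$
is multiplied by at most $s^{-d(q-1)}$, so (T3) is preserved too. Under
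(\ref{e:reflect}), $\mu$ becomes $sw\mu$ and $\Sigma$ becomes $s^2\Sigma$. All claims
now follow from Theorem~\ref{T:bias} and (\ref{e:line}).
\end{proof}

\begin{proof}{Corollary~\ref{C:Abramson}}
By Theorems~\ref{T:kernel} and~\ref{T:bias}, $e_n=N^{-4/d}(A_4+o(1))$. Insert this in
(\ref{e:mise}) and minimise over $p$.
\end{proof}

\begin{proof}{Theorem~\ref{T:all}}
Each point will first share its mass with its neighbours in a symmetric way. Its
shares are then replaced by a density with the same moments.

\smallskip
{\em The rule.} Let $l$ be the number of monomials of degree less than $j$, and let
${\cal V}(z_1,\dots,z_l)$ be the determinant of their values at $z_1,\dots,z_l$. This
is a non-zero homogeneous polynomial of positive degree. Choose $a\in\oN$ so large
that $|{\cal V}|^{-2d/a}$ is locally integrable, and put $k=al$.

Call two points of $\omega$ adjacent if one is among the $k$ nearest neighbours of
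the other. A cone with apex $y$ and angular diameter less than $\pi/3$ contains at
most $k$ points that count $y$ among their $k$ nearest neighbours. So the number of
points adjacent to $y$ is at most some $k^*=k^*(k,d)$. Let $\nu_y$ be the probability
measure that gives mass $1/k^*$ to each point adjacent to $y$ and the remainder to
$y$. Because adjacency is symmetric,
\begin{equation}\label{e:doubly}
\sum_{y\in\omega}\nu_y(\{z\})=1,\qquad z\in\omega.
\end{equation}
Let $\varrho$ be the largest distance from $y$ to an adjacent point. Among the
probability densities on $b(y,2\varrho)$ whose moments of degree less than $j$ agree
with those of $\nu_y$, let $T(\cdot\,|\,y,\omega)$ be the one of smallest $L^3$ norm.
We show below that there is a bounded candidate. The minimiser then exists and is
unique by uniform convexity. Taking the version given by the upper limit of averages
over small balls, we obtain (T1).

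\smallskip
{\em Properties (T2) and (T3).} Choose $\theta$ so small that an open ball of radius
$1/4$ contains $k+2$ disjoint closed balls of radius $\theta$. Let $\omega\ni0$ fill
$b(0,1)$. The $k$ nearest neighbours of $0$ have norm less than $1/4$. If
$|z|\geq1/4$, the open ball of radius $1/4$ centred at $z/(4|z|)$ contains more than
$k$ other points that are nearer to $z$ than $0$ is. Hence $\varrho<1/4$, and
adjacency to $0$ is decided by $\omega\cap b(0,1/2)$. This proves (T2).

Take $l$ adjacent points with determinant ${\cal V}\neq0$. Spread each atom of $\nu_0$
uniformly over a ball of radius $t=c|{\cal V}|$. For small $c$ we have
$t\leq\varrho$, since $|{\cal V}|\leq C\varrho$. The moments change by $O(t)$. The
moment matrix of the $l$ chosen balls has determinant ${\cal V}+O(t)$ and hence an
inverse of norm $O(1/|{\cal V}|)$. The moments can therefore be restored by changing
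the weights of these balls by $O(c)$, which keeps them positive for small $c$. The
resulting candidate is bounded by $Ct^{-d}$, so $\int T^3\leq C|{\cal V}|^{-2d}$.
Split the $k$ nearest neighbours into $a$ groups of $l$ points and take the geometric
mean of these bounds. This gives (T3) with $q=3$ and
$\Psi=C\prod_{i\leq a}|{\cal V}_i|^{-2d/a}$.

\smallskip
{\em The error.} Return to the setting of (\ref{e:weak}). On the event
(\ref{e:good}), $T(\cdot\,|\,y,Z)$ and $\nu_y$ are carried by a ball of radius
$CrN^{-1/d}$ for every $y$ near the support of $f$. As their moments agree, the two
integrals of $f$ differ by $O(r^jN^{-j/d})$. Other points $y$ contribute to neither.
By (\ref{e:doubly}), $\sum_y\int f\,d\nu_y=\sum_yf(y)$. Hence
$\int fe_n=O(r^jN^{-j/d})$, and Theorem~\ref{T:kernel} forces $\int fA_i=0$ for all
$i<j$. As $f$ and the smooth function $\lambda$ are arbitrary, $A_i=0$ for $i<j$.

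Finally, let $Y_n$ be any sequence that satisfies (\ref{e:mix}). By
(\ref{e:second}), $\var\tilde\lambda=O(p)$. The treatment of finite $m$ in the proof
of Corollary~\ref{C:optimal} used nothing but (\ref{e:mix}). So
Theorem~\ref{T:kernel} gives $\mise=O(N^{-2j/d}+p+1/m)$, and the stated choices of
$p$ and $m$ complete the proof.
\end{proof}

\end{document}
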